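# Generating Higher Identity Proofs in Polynomial Time, in Bounded Dimension and over Simply Connected Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

Benjamin's translation turns a term of the type theory CaTT into a proof of a higher identity in homotopy type theory (HoTT), but the term has to be supplied. We show that, in bounded dimension and over simply connected contexts, a proof can be generated from the statement alone. For each $n$, a polynomial-time algorithm takes a CaTT context and type of dimension at most $n$, with a certificate of simple connectivity, and decides whether the translated type is inhabited in HoTT. If so, it outputs a proof by path induction, written with sharing. The certificate is trivial for contexts with one object and no $1$-dimensional variable, such as those of the Eckmann–Hilton cell and the syllepsis. The main ingredient is a polynomial-time construction of null-homotopies, in fixed dimension, as sequences of horn fillings. Our proofs are translations of terms of an undirected variant of CaTT. In CaTT itself, proof size has no computable bound, even over one fixed simply connected context.

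## 1 Introduction

The iterated identity types of a type carry the operations of a weak $\omega$-groupoid [13, 18]. Equations between these operations are hard to prove when the hypotheses are loops, to which path induction does not apply directly. The Eckmann–Hilton cell and the syllepsis [17] are the standard examples. Benjamin [1] proposed to write such proofs in the type theory CaTT of Finster and Mimram [10], and to export them to HoTT by a translation that he proved correct. He also compared the sizes of a generated proof and a handwritten one, expecting CaTT to be at a disadvantage because it is directed and has no definitional equalities. Two questions remain: can a proof be generated from its statement alone, and how large must it be?

**Contributions.** We answer both questions in bounded dimension, for simply connected contexts. A context $\Gamma$ presents a CW complex $|\Gamma|$ with one cell for each variable. A *certificate* of simple connectivity consists of a path from a base point to each object, and a contraction of the loop determined by each $1$-dimensional variable.

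Our main result is Theorem 11. For fixed $n$, a polynomial-time algorithm takes a context with a certificate and a type, both in CaTT and of dimension at most $n$. It either outputs a HoTT proof of the translated type or correctly reports that none exists. Inputs and outputs are written with sharing. The proofs use only path induction, while the negative answers remain correct in the presence of univalence. In particular, every provable statement of this class has a proof of size polynomial in the input. Corollaries 12 and 13 extend this to any fixed connected context with finite fundamental group, and to all globular contexts when the goal is written without sharing.

The proof rests on a result of computational homotopy theory, Theorem 8. For finite $1$-reduced simplicial sets and in fixed dimension, it gives null-homotopies and representatives of homotopy classes in polynomial time, as sequences of horn fillings.

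The generated proofs are translations of terms of an undirected theory with no definitional equalities. So, for these statements, polynomial size is compatible with full weakness. It is not compatible with directedness: over one fixed simply connected context, the shortest CaTT proofs have no computable bound (Proposition 14).

The degrees of our polynomials depend on the dimension. We have not implemented the algorithm, and we do not bound the time that a particular proof assistant needs to check its output.

**Related works.** The meta-operations of [3, 4] generate particular families of cells in all dimensions. Doré, Cavallo and Mörtberg [8] give a heuristic solver for boundary filling in cubical type theory, a problem which is undecidable in general. Neither approach gives a decision procedure.

The undirected theory that we use is a variant of Brunerie's [6]. Its comparison with spaces, Proposition 4, is in the spirit of Henry's homotopy hypothesis for type-theoretic $\omega$-groupoids [11], which also passes through semi-simplicial sets. We give a direct proof because we need polynomial bounds. The homotopy hypothesis for Grothendieck's coherators is the subject of the preprint [14], which we do not use.

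Čadek, Krčál, Matoušek, Vokřínek and Wagner [7] compute $\pi_n$ of a simply connected complex in polynomial time for fixed $n$, as an abstract group. The closest work to ours is that of Filakovský, Franek, Wagner and Zhechev [9]. They combine the Whitehead tower with Berger's effective Hurewicz theorem [5] to represent generators by maps from triangulated spheres. This takes exponential time, and they show that exponential size is unavoidable for that representation. Romero and Sergeraert had earlier computed representatives in a Kan completion, without a polynomial bound (see [9, §1.2]). We borrow the use of the Whitehead tower from [9]. Our new step is an obstruction argument in which every equation carries an explicit homotopy and all coefficients stay in binary.

**Overview of the paper.** Section 2 presents the type theories, and Section 3 translates contexts into semi-simplicial sets. Section 4 constructs short null-homotopies. Section 5 turns them into proofs, and Section 6 compares proof sizes with CaTT. Appendix A contains the proofs deferred from Section 3.

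## 2 Overview of the type theories

By HoTT we mean Martin-Löf type theory with $\Pi$-types, identity types and a universe. It may be replaced throughout by any extension interpreted in the simplicial model [12], for instance by adding univalence. We assume the set-theoretic hypotheses of that model. They serve only to show that certain types are uninhabited.

### 2.1 The type theory GpdTT

As in CaTT, the types are $\star$ and $u\to_A v$, with $\dim\star=-1$ and $\dim(u\to_Av)=\dim A+1$. A term of type $A$ has dimension $\dim A+1$. Variables of type $\star$ are called *objects*.

The *contractible* contexts are generated by two rules.

- The context $(x:\star)$ is contractible.
- If $\Delta$ is contractible and $\Delta\vdash t:A$, then $(\Delta,y:A,p:t\to y)$ and $(\Delta,y:A,p:y\to t)$ are contractible.

A *coherence* is a pair $o=(\Delta,A)$ of a contractible context and an arrow type in it. The terms of $\Gamma$ are its variables and the terms $\mathrm{coh}_o[\gamma]:A[\gamma]$ for $\Gamma\vdash\gamma:\Delta$. There are no definitional equalities. We call this theory GpdTT. It contains CaTT, because ps-contexts are contractible.

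We draw a substitution $\Gamma\vdash\gamma:\Delta$ as a *map* $\gamma:\Delta\to\Gamma$. An *extension* of a context adds variables, up to reordering. Pushouts along extensions exist and are computed by substitution.

Let $\mathbb S^{-1}$ be the empty context. Let $\mathbb D^k$ extend $\mathbb S^{k-1}$ by a generic $k$-cell, and put $\mathbb S^k=\mathbb D^k\cup_{\mathbb S^{k-1}}\mathbb D^k$. The contexts $\mathbb D^k$ are contractible. A type of dimension $d$ in $\Gamma$ is a map $\mathbb S^d\to\Gamma$, and an inhabitant is an extension of this map to $\mathbb D^{d+1}$.

### 2.2 Sizes

Expressions are written *with sharing*, that is, as directed acyclic graphs. Each coherence is declared once, in the same format, and all its arguments are explicit. The *size* of an expression includes these declarations.

The *height* of a coherence $(\Delta,A)$ is one more than the largest height of a coherence occurring in $\Delta$ or $A$, and is $1$ if there is none. A judgement has *level at most $n$* if all its terms have dimension at most $n$ and all its coherences have height at most $n$. This includes those inside declarations.

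In CaTT, the side condition on coherences implies inductively that the subterms of a $k$-dimensional term have dimension at most $k$. Since ps-contexts contain no coherences, the height of a coherence is at most its dimension. So a CaTT judgement $\Gamma\vdash A$ has level at most $n$ whenever $A$ and the variables of $\Gamma$ have dimension at most $n$.

### 2.3 Translation into HoTT

The translation $[\![-]\!]$ of [1] introduces a type variable $B$, sends $\star$ to $B$, and sends arrow types to identity types. It extends to GpdTT as in [6]. We say that $\Gamma\vdash A$ is *provable in HoTT* if the closed type $\Pi_{[\![\Gamma]\!]}.[\![A]\!]$, which quantifies over $B$, is inhabited.

**Lemma 1.** *The translation preserves typing and substitution, and is computable in polynomial time on expressions with sharing. For $b:B$, let $r_\Gamma$ send each $k$-dimensional variable to $\mathrm{refl}^k_b$. Then $r_\Gamma$ is well typed, and $[\![t]\!][r_\Gamma]\equiv\mathrm{refl}^{k}_b$ for every $k$-dimensional term $t$.*

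*Proof.* We define the translation and prove the statements by simultaneous induction. Consider a coherence $(\Delta,A)$. Apply based path induction to the pairs $(y,p)$ of $\Delta$, from last to first. By the induction hypothesis, the remaining goal is $[\![A]\!][r_\Delta]$, an identity between equal iterated reflexivities. We inhabit it by reflexivity. The computation rule gives the stated equation for this term, and the other cases are structural.

Each coherence is emitted once, as a closed definition, and each use becomes an application. The definition contains one path induction for each pair, whose motive is a substitution instance of $[\![A]\!]$. With sharing, its size is polynomial in that of the declaration. ∎

### 2.4 Realisation

We define a CW complex $|\Gamma|$, functorially in $\Gamma$, by induction on the syntax. The spaces $|\mathbb S^d|$ and $|\mathbb D^{d+1}|$ are the sphere and the disc. The space $|\Gamma,x:A|$ is obtained by attaching a cell along $|A|:|\mathbb S^d|\to|\Gamma|$.

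A pair $(y,p)$ attaches a disc along one hemisphere, so contractible contexts have contractible realisations. For each coherence $o=(\Delta,A)$ we can therefore choose a cellular extension of $|A|$ to a disc in $|\Delta|$. We realise $\mathrm{coh}_o[\gamma]$ as this disc followed by $|\gamma|$.

## 3 Translation of contexts into semi-simplicial sets

A *complex* is a semi-simplicial set. It is *Kan* if every horn $\Lambda^k_i$, $k\ge1$, in it has a filler. We use the following consequence of the simplicial approximation theorem of Rourke and Sanderson [16, §5].

> **(SA)** If $K$ is Kan and $Y\subset Y'$, a map $Y\to K$ whose realisation extends continuously to $|Y'|$ extends to $Y'$.

The cone $CY$ consists of an apex, the simplices $\sigma$ of $Y$, and simplices $c\sigma$ with $d_0c\sigma=\sigma$ and $d_{i+1}c\sigma=c\,d_i\sigma$. For a vertex $\sigma$, the face $d_1c\sigma$ is the apex. We define complexes
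$$S^{-1}=\emptyset,\qquad D^k=CS^{k-1},\qquad S^k=D^k\cup_{S^{k-1}}D^k .$$

### 3.1 The Kan complex of terms

To a finite complex $Y$ we associate a context $\langle Y\rangle$ with one variable for each simplex. The type of a $k$-simplex is a type $\langle\partial\Delta^k\rangle\vdash T_k$, instantiated at its faces.

Put $T_0=\star$ and $T_1=(v_0\to v_1)$. For $k\ge2$, let $y:T$ be the variable of the face $d_0$, and put
$$T_k=\big(\mathrm{coh}_{(\langle\Lambda^k_0\rangle,T)}[\mathrm{id}]\to y\big).$$
Listing the pairs $(\sigma,c\sigma)$ by increasing dimension shows inductively that every $\langle CY\rangle$ is contractible. This applies to $\Lambda^k_0=C\partial\Delta^{k-1}$, so $T_k$ is well defined. It also applies to $\Delta^k$ and $D^k$.

Let $K(\Gamma)$ be the complex whose $k$-simplices are the maps $\langle\Delta^k\rangle\to\Gamma$. Maps $Y\to K(\Gamma)$ are then the same as maps $\langle Y\rangle\to\Gamma$.

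By contractibility, we can choose maps $|\Delta^k|\to|\langle\Delta^k\rangle|$ compatible with faces. They induce natural maps $|Y|\to|\langle Y\rangle|$, which are homotopy equivalences by the gluing lemma. They also induce a map $\mathrm{ev}:|K(\Gamma)|\to|\Gamma|$.

Every type of $\mathbb D^k$ is inhabited. So we can choose inductively maps $\langle D^k\rangle\to\mathbb D^k$ extending the maps $\langle S^{k-1}\rangle\to\mathbb S^{k-1}$ given by the previous step. A term $t$ thus gives a map $\bar t:D^k\to K(\Gamma)$, and a type $A$ gives a map $\bar A:S^d\to K(\Gamma)$.

**Lemma 2.**

1. *$K(\Gamma)$ is Kan. A filler of a horn $\Lambda^k_i$ is obtained by substituting the horn into terms that depend only on $k$ and $i$.*
2. *If $h:D^{d+1}\to K(\Gamma)$ extends $\bar A$, then an inhabitant $t$ of $A$ is obtained by substituting $A$ and $h$ into a term that depends only on $d$. The maps $\mathrm{ev}\circ\bar t$ and $\mathrm{ev}\circ h$ are homotopic relative to $S^d$.*

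*Proof.* In both cases the generic context is a retract of a contractible one. See Appendix A.1. ∎

### 3.2 The complex of a judgement

Unfolding a shared term may increase its size exponentially. We therefore build a complex with one block for each shared subterm.

By induction on height, we fix for each coherence $o=(\Delta,A)$ a closed list $L_o$ of terms of $\Delta$, containing its variables and the endpoints of $A$. Here a list of distinct terms is *closed* if:

- every member of positive dimension is preceded by its source and target;
- every member $\mathrm{coh}_o[\gamma]$ is preceded by all the terms $u[\gamma]$ with $u\in L_o$.

To obtain a closed list from an expression, list its terms in order of dependency, insert $L_o[\gamma]$ before each $\mathrm{coh}_o[\gamma]$, and keep only first occurrences. An inserted term $u[\gamma]$ is an earlier argument if $u$ is a variable. Otherwise its required predecessors are the images of those of $u$. So the result is closed. We construct $L_o$ in this way, and it involves only coherences of smaller height.

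For a closed list $L$ in $\Gamma$, we construct a complex $X(L)$ and a map $\varphi_L:X(L)\to K(\Gamma)$. We treat the members $t$ of $L$ in order. Let $k=\dim t$.

- Attach a copy of $D^k$, the *disc of $t$*, along the discs of its source and target. Map it to $K(\Gamma)$ by $\bar t$.
- If $t=\mathrm{coh}_o[\gamma]$ with $o=(\Delta,A)$, let $P_o$ be $X(L_o)$ with a copy of $D^k$ attached along the discs of the endpoints of $A$. Attach $CP_o$, the *cone of $t$*, along the map from $P_o$ given by $X(\gamma)$ and the disc of $t$. Map it to $K(\Gamma)$ by $K(\gamma)\circ\varphi_o$.

The map $X(\gamma):X(L_o)\to X(L)$ sends the disc of $u$, and its cone if it has one, to those of $u[\gamma]$. These maps respect composition of substitutions, so inductively they respect the attaching maps.

The map $\varphi_o:CP_o\to K(\Delta)$ is a fixed extension of the map on $P_o$ given by $\varphi_{L_o}$ and the term $\mathrm{coh}_o[\mathrm{id}]$. It sends the apex to an object, and each other new variable to a coherence over $\Delta$. The equation $\varphi_L\circ X(\gamma)=K(\gamma)\circ\varphi_{L_o}$ holds on each disc and cone, so $\varphi_L$ is well defined.

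Given $\Gamma\vdash A$ with $\dim A=d$, take a closed list $L$ containing the variables of $\Gamma$ and the endpoints of $A$. The discs of these endpoints form a map $a:S^d\to X(L)$ with $\varphi_L\circ a=\bar A$.

**Lemma 3.** *For judgements of bounded level, $L$, $X(L)$, $a$ and $\varphi_L$ are computable in polynomial time, and $X(L)$ has bounded dimension.*

*Proof.* An expression of size $N$ gives a list of length at most $N(1+\max_o|L_o|)$. Repetitions are detected by comparing graphs. Each member contributes a disc of bounded size and at most one cone, which has $2|P_o|+1$ simplices. The map $\varphi_o$ needs at most one new declaration for each simplex, and composing it with $\gamma$ copies its graph once.

Passing from one height to the next therefore increases sizes and times polynomially, and dimensions by a bounded amount. There are boundedly many heights. ∎

**Proposition 4.** *The map $\mathrm{ev}\circ\varphi_L:|X(L)|\to|\Gamma|$ is a homotopy equivalence, and the following are equivalent.*

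1. *$A$ is inhabited in GpdTT.*
2. *$\Gamma\vdash A$ is provable in HoTT.*
3. *The map $a$, or equivalently $|A|$, extends continuously over the disc.*

*Proof.* Lemma 1 gives (1)⇒(2). Lemma 2 and (SA) give (3)⇒(1). The homotopy equivalence and (2)⇒(3) follow from a gluing argument, applied to spaces and to the simplicial model. See Appendix A.2. ∎

## 4 Short null-homotopies

This section involves no type theory. We fix $n\ge2$, and *bounded* means bounded in terms of $n$.

Let $X$ be a finite simply connected complex, and put $\hat X=X\cup C(\mathrm{sk}_1X)$. Let $K$ be a Kan complex with a chosen filler for each horn. Let $f:\hat X\to K$ be a map, and let $*$ be the image of the apex.

An algorithm is given $f$. At unit cost, it may take faces, or request the filler of a horn made of simplices that it already holds. All our constructions are deterministic, so repeating one gives the same simplices of $K$.

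### 4.1 Computing with witnesses

**Lemma 5.** *Let $Y\subset Y'$ be a fixed pair of finite complexes such that $|Y|$ is a retract of $|Y'|$. Then every map $Y\to K$ can be extended to $Y'$ at constant cost.*

*Proof.* Embed $Y$ in a Kan complex by repeatedly attaching fillers for all horns. By (SA), this embedding extends to $Y'$. The extension involves finitely many attachments, which can be replayed in $K$. ∎

Fix $2\le k\le n$, and let $Q=\partial\Delta^{k+1}$, based at the vertex $0$. A *sphere* is a map $Q\to K$ that sends the base vertex to $*$.

For signs $\varepsilon_1,\dots,\varepsilon_r$, fix a finite complex $W_\varepsilon$ containing $Q\vee\dots\vee Q$ that is homotopy equivalent, under this wedge, to the mapping cone of $\sum\varepsilon_i\iota_i$. Here $\iota_i$ is the class of the $i$-th summand. A *witness* of the relation $\sum\varepsilon_iu_i=0$ between spheres is an extension of $(u_1,\dots,u_r)$ to $W_\varepsilon$. We only use relations of bounded length, and we write them as equations.

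Lemma 5 gives three operations of bounded cost.

**(W1)** Given spheres $u_i$, produce a sphere $u$ and a witness of $u=\sum\varepsilon_iu_i$. The relevant mapping cone retracts onto the wedge of the given spheres.

**(W2)** Given witnesses of boundedly many relations, produce a witness of a relation that is an integer linear combination of them. Take for $Y$ a wedge with one copy of $Q$ for each sphere named in the relations, with the complexes of the given witnesses glued on. The new relation holds in the abelian group $\pi_kY$. Hence $Y$ is a retract of the result of gluing on the complex of the new witness. Only finitely many patterns occur.

**(W3)** Let $D$ be $\Delta^k$ or $D^k$. Given a sphere $u$ and a map $h:D\to K$ sending a specified vertex to $*$, produce $h':D\to K$ with the same boundary, and a witness of $h'-h=u$. Such a witness is a map from a fixed finite complex $V\supset(D\cup_{\partial D}D)\vee Q$, equivalent to the mapping cone that identifies the classes of the two summands. This complex deformation retracts onto $D\vee Q$.

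Integer coefficients are always written in binary. The next lemma allows us to compute with them without expanding them into repeated sums.

**Lemma 6.** *Let $(u_\sigma)$ be a family of spheres, each computable in polynomial time from its index. For every finite integer combination $w$ of indices there is a sphere $u(w)$, of class $\sum w_\sigma[u_\sigma]$, such that the following are computable in polynomial time:*

1. *the sphere $u(w)$, and a witness of $u(\sigma)=u_\sigma$;*
2. *a witness of $u(w)+u(w')=u(w+w')$;*
3. *a witness of $u(\sum m_jw_j)=0$, given integers $m_j$ and witnesses of $u(w_j)=0$.*

*Proof.* Put $u_{\sigma,0}=u_\sigma$, and use (W1) to define $u_{\sigma,j+1}=u_{\sigma,j}+u_{\sigma,j}$.

A *sum for* a sphere $v$ is a list of entries $e_1,\dots,e_m$ of the form $\pm u_{\sigma,j}$, together with spheres $v_0,\dots,v_m$ and witnesses of
$$v_0=0,\qquad v_i=v_{i-1}+e_i,\qquad v=v_m .$$
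The binary digits of the coefficients of $w$, in a fixed order, give a list of entries. We use (W1) to build its partial sums, and let $u(w)$ be the last one. This gives (1).

By (W1) and (W2), each of the following turns a sum for $v$ into another sum for $v$, at bounded cost:

- exchanging two adjacent entries;
- deleting two adjacent opposite entries;
- replacing two adjacent equal entries $\pm u_{\sigma,j}$ by $\pm u_{\sigma,j+1}$.

Moreover, sums for $v$ and $v'$ and a witness of $v''=v\pm v'$ give a concatenated sum for $v''$ at linear cost. Its new partial sums are the spheres $v\pm v'_i$.

We thus obtain a sum for a sphere $v=u(w)+u(w')-u(w+w')$. Give the entry $\pm u_{\sigma,j}$ the weight $\pm2^j$. For each $\sigma$ the total weight is zero, and the three moves preserve this property.

If the list is nonempty, choose an index $\sigma$ that occurs, and the least $j$ for which $\pm u_{\sigma,j}$ occurs. Reducing the total weight modulo $2^{j+1}$ shows that there is a second such entry. Make the two entries adjacent, then delete or merge them. This shortens the list. After quadratically many moves the list is empty, and we have a witness of $v=0$. This gives (2).

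For (3), compute $\sum m_jw_j$ by doublings, additions and subtractions, applying (2) and (W2) at each step. ∎

### 4.2 The Whitehead tower

Let $X^+$ be the simplicial set obtained from $X$ by freely adding degeneracies. We use the following result from [9, Lemma 4.1 and its proof], which rests on [7].

> For fixed $n$, one can construct in polynomial time the groups $\pi_k=\pi_kX$ for $2\le k\le n$, and a tower of simplicial sets $F_{n+1}\to\dots\to F_2=X^+$. Each $F_k$ is a $(k-1)$-connected cover of $X^+$ and has polynomial-time homology. The stage $F_{k+1}$ is the pullback of the standard fibration $\delta:E(\pi_k,k-1)\to K(\pi_k,k)$ along a polynomial-time map $\kappa_k:F_k\to K(\pi_k,k)$, which is an isomorphism on $\pi_k$.

The sets $F_k$ may be infinite. *Polynomial-time homology* means two things. First, simplices have finite codes, on which the simplicial operators run in polynomial time. Second, the normalised chain complex is chain homotopy equivalent to a complex of free abelian groups whose bases and differentials are computable in polynomial time in each degree, and the maps and homotopies of this equivalence run in polynomial time in each degree.

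We regard $\kappa_k$ as a cocycle. A lift of a map $b:Y\to F_k$ to $F_{k+1}$ is then a normalised $(k-1)$-cochain on $Y$ with coboundary $b^*\kappa_k$.

Fix $2\le m\le n+1$. Let $F$ be the $(n+1)$-skeleton of the complex underlying $F_m$, in which degenerate simplices count as ordinary ones. We need two preliminary constructions.

**A chain contraction.** There are polynomial-time homomorphisms $s:C_jF\to C_{j+1}F$, for $0\le j<m$, such that
$$\partial s+s\partial=\mathrm{id}\quad\text{on }C_jF\text{ for }1\le j<m. \tag{$\dagger$}$$
Indeed, the equivalent complex of finite type has $H_0=\mathbb Z$ and $H_j=0$ for $0<j<m$. On that complex we compute such an $s$ by Smith normal form. We transfer it along the given equivalence, and then along the natural equivalence between normalised and unnormalised chains, which is given by a fixed formula in each degree.

**A map to $K$.** Write $U$ for the $(n+1)$-skeleton of the complex underlying a simplicial set. We extend $f$ over $UX^+$, treating the simplices of $X$ by increasing dimension.

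A $j$-simplex, $j\le n+1$, requires an extension along $\Delta^j\cup U(\partial\Delta^j)^+\subset U(\Delta^j)^+$. The smaller complex is the $(n+1)$-skeleton of a contractible one, so it is $n$-connected. The larger one has dimension $n+1$, so it retracts onto the smaller, and Lemma 5 applies. The same lemma supplies the cone on each degenerate edge, because $U(\Delta^0)^+$ is simply connected.

Composing with $F\to UX^+$ gives a polynomial-time map $g:F\to K$, together with an extension to $F\cup C(\mathrm{sk}_1F)$.

### 4.3 Contracting the skeleta

Let $k\ge2$, and suppose that $g$ has been extended to $F\cup C(\mathrm{sk}_{k-1}F)$, with apex $*$. For each $k$-simplex $\sigma$, the boundary of the missing simplex $c\sigma$ gives a sphere $u_\sigma$. Its fundamental cycle is $\sigma-c\partial\sigma$. Lemma 6 then defines a sphere $u(w)$ for every $k$-chain $w$.

**Lemma 7.** *For $1\le k<m$, the map $g$ has an extension to $F\cup C(\mathrm{sk}_kF)$, with apex $*$, whose value on any simplex is computable in polynomial time.*

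*Proof.* We have just treated $k=1$. Let $k\ge2$, and suppose that an extension is given for $k-1$. We write $c\rho$ also for its value on the cone over $\rho$.

*The cocycle relation.* The complex $Y=\Delta^{k+1}\cup C(\mathrm{sk}_{k-1}\Delta^{k+1})$ is $(k-1)$-connected, as one sees by collapsing the cone. Its top simplex $\tau$ satisfies
$$\sum_i(-1)^i(d_i\tau-c\,\partial d_i\tau)=\partial\tau .$$
By the Hurewicz theorem, the alternating sum of the corresponding spheres vanishes in $\pi_kY$. So Lemma 5 gives a witness of $\sum(-1)^iu_{d_i\tau}=0$ for every $(k+1)$-simplex $\tau$ of $F$. By Lemma 6 and (W2), we can then compute a witness of $u(\partial w)=0$ for every $(k+1)$-chain $w$, in polynomial time.

For a $k$-simplex $\sigma$, equation $(\dagger)$ reads $\sigma-\sum(-1)^is\,d_i\sigma=\partial s\sigma$. Taking $w=s\sigma$ and using Lemma 6 again, we obtain a witness of
$$u_\sigma-\sum_i(-1)^iu(s\,d_i\sigma)=0. \tag{$\ddagger$}$$

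*The correction.* For each $(k-1)$-simplex $\rho$, use (W3) to construct a simplex $c'\rho$ with the same boundary as $c\rho$, and a witness of
$$c'\rho-c\rho=u(s\rho).$$
On simplices of smaller dimension, put $c'=c$. This is again an extension of $g$ to $F\cup C(\mathrm{sk}_{k-1}F)$.

*The filling.* Let $\sigma$ be a $k$-simplex. The sphere $u_\sigma$, the $k+1$ witnesses attached to the faces of $\sigma$, and the witness of $(\ddagger)$ form a map $Z\to K$ from a fixed finite complex $Z$. This complex consists of $Q$, a copy of $V$ glued along each of the faces $d_1,\dots,d_{k+1}$, and one complex $W_\varepsilon$.

Up to homotopy, $Z$ is a wedge of $k$-spheres with one $(k+1)$-cell attached, so it is $(k-1)$-connected. It contains the boundary required of $c'\sigma$, whose fundamental cycle is
$$\sigma-c'\partial\sigma=(\sigma-c\partial\sigma)-\sum_i(-1)^i(c'd_i\sigma-c\,d_i\sigma).$$
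The copies of $V$ make this cycle homologous to the left side of $(\ddagger)$, which bounds in $W_\varepsilon$. By the Hurewicz theorem, the required boundary is null-homotopic in $Z$. Lemma 5 therefore produces $c'\sigma$.

Each value of $c'$ needs polynomially many values of $c$, at simplices with codes of polynomial size, and a polynomial amount of further work. The induction has bounded length, so the total time is polynomial. ∎

**Theorem 8.** *Fix $n\ge2$. Given a finite simply connected complex $X$ and a map $f:\hat X\to K$ to a Kan complex, the following can be done in polynomial time, filling only horns of bounded dimension.*

1. *Given $a:S^n\to X$, decide whether $a$ is null-homotopic, and if so extend $f\circ a$ to $D^{n+1}$, with apex $*$.*
2. *Compute $\pi_nX$ as a sum of cyclic groups and, given the coordinates of $\alpha\in\pi_nX$, construct a sphere $\partial\Delta^{n+1}\to K$ freely homotopic to $f_*\alpha$.*

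*Proof.* (1) We lift $a$ through the tower. At stage $k$ we solve the linear system $\delta b=a^*\kappa_k$ by Smith normal form, where $a$ now denotes the current lift. For $k<n$ it has a solution, since $H^k(S^n;\pi_k)=0$. For $k=n$ it has one exactly when the class of $a$ in $\pi_nF_n=\pi_nX$ vanishes. In that case we obtain a lift $S^n\to F_{n+1}$. Apply Lemma 7 with $m=n+1$ and $k=n$, and pull the cone back along this lift.

(2) We compute $\pi_nX$ as $H_nF_n$, together with generating cycles. This gives a cycle $z$ representing the Hurewicz image of $\alpha$. Apply Lemma 7 with $m=n$ and $k=n-1$, and output $u(z)$.

The complex $F\cup C(\mathrm{sk}_{n-1}F)$ is $(n-1)$-connected. In it, the combination of the spheres $\partial(c\sigma)$ with coefficients $z_\sigma$ has homology class $z-c\partial z=z$. By the Hurewicz theorem, this combination is the image of $\alpha$. Its image in $K$ is the class of $u(z)$. ∎

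The following consequence should be compared with the exponential lower bound of [9, Theorem B], which concerns maps from triangulated spheres into the simplicial set itself.

**Corollary 9.** *Fix $n\ge2$. Given a finite $1$-reduced simplicial set $Z$, one can construct in polynomial time a sequence of horn attachments $Z\subset Z'$, and maps $\partial\Delta^{n+1}\to Z'$ that generate $\pi_nZ'=\pi_nZ$. Likewise, one can extend any given null-homotopic map $S^n\to Z$ to a map $D^{n+1}\to Z'$, for some such $Z'$.*

*Proof.* Take $X=UZ$. Let $K$ underlie the simplicial set obtained from $Z$ by repeatedly attaching fillers for all horns. Send $C(\mathrm{sk}_1X)$ to degeneracies of the base point. Run Theorem 8, and let $Z'$ consist of $Z$ and the fillers that are requested. ∎

## 5 Generating identity proofs

We now apply Theorem 8 with $K=K(\Gamma)$. By Lemma 2, each horn filling adds boundedly many nodes to a shared term.

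### 5.1 Simply connected contexts

A *certificate* for $\Gamma$ consists of an object $x$ and the following GpdTT terms:

- a term $c_y:x\to y$ for each object $y$;
- a term $e_p:c_y\cdot p\to c_z$ for each $1$-dimensional variable $p:y\to z$, where $\cdot$ is composition.

By Proposition 4, a certificate exists exactly when $|\Gamma|$ is simply connected. If $\Gamma$ has one object and no $1$-dimensional variable, then the identity of that object is a certificate.

**Lemma 10.** *For judgements of bounded level, a certificate gives in polynomial time an extension of $\varphi_L$ to $X(L)\cup C(\mathrm{sk}_1X(L))$.*

*Proof.* Send the apex to $x$, and follow the construction of $X(L)$. The cone on an object $y$ is $c_y$.

For a $1$-dimensional variable $p$, consider the generic context $(x,y,c_y,z,p,c_z,e_p)$. It is contractible, so in it the cone on the two endpoints extends over the disc of $p$. We instantiate this fixed extension.

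Every other step attaches cones over connected complexes, if we ignore the order of vertices. A variable of dimension $k\ge2$ attaches a cone over $S^{k-1}$. A coherence term attaches
$$CP_o=CX(L_o)\cup_{CS^{k-1}}CD^k .$$
This is a cone over $X(L_o)$, which is contractible by Proposition 4, followed by a cone over $CS^{k-1}$ whose apex is the centre of $D^k$.

Such an attachment adds one vertex, and one radial edge for each vertex of its base. Filling a $2$-horn provides the cones on the new vertex and on one radial edge. We then follow a spanning tree of the base. Each further radial edge lies in a triangle whose other two edges already have cones, and filling a $3$-horn provides its cone. ∎

Let $|\Gamma|$ be simply connected, and let $t,t'$ be GpdTT inhabitants of a type of dimension $d\ge1$. Their *difference* is the class of $|t\to t'|$ in $\pi_{d+1}|\Gamma|$. By Proposition 4, it vanishes exactly when $\Gamma\vdash t\to t'$ is provable in HoTT.

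**Theorem 11.** *Fix $n$. There is a polynomial-time algorithm that takes a GpdTT judgement $\Gamma\vdash A$ of level at most $n$ and a certificate for $\Gamma$, written with sharing, and does the following.*

1. *It decides whether $\Gamma\vdash A$ is provable in HoTT. If so, it outputs a GpdTT term $\Gamma\vdash t:A$ and the corresponding closed HoTT term of type $\Pi_{[\![\Gamma]\!]}.[\![A]\!]$, both with sharing.*
2. *If moreover $d=\dim A\ge1$, it computes $\pi_{d+1}|\Gamma|$. Given also the coordinates of an element $\alpha$, it outputs an inhabitant $t_\alpha$ whose difference with $t$ is $\alpha$. Every GpdTT inhabitant of $A$ is provably equal to exactly one $t_\alpha$.*

*This applies in particular to CaTT judgements of dimension at most $n$ that are given with a certificate.*

*Proof.* Compute $X=X(L)$, $a$ and $\varphi_L$ by Lemma 3. Extend $\varphi_L$ to $f:\hat X\to K(\Gamma)$ by Lemma 10. By Proposition 4, $X$ is simply connected, and the judgement is provable exactly when $a$ extends over the disc.

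If $\dim A\le1$, then $a$ lands in the $1$-skeleton, and $f$ already provides an extension $h$ of $\bar A$ over the disc. If $\dim A\ge2$, Theorem 8(1) decides whether $a$ is null-homotopic, and provides $h$ when it is. Lemma 2(2) turns $h$ into $t$, and Lemma 1 translates $t$.

For (2), Theorem 8(2) gives a sphere $u$ that represents $\alpha\in\pi_{d+1}X\cong\pi_{d+1}|\Gamma|$. Operation (W3) gives $h'$ with $h'-h=u$, and Lemma 2(2) turns $h'$ into $t_\alpha$. Orient $|\mathbb S^{d+1}|$ to agree with (W3). The last assertion of Lemma 2(2) then shows that the difference of $t$ and $t_\alpha$ is $\alpha$. Differences are additive, which gives the final claim. ∎

### 5.2 Contexts with loops

Passing to universal covers extends the theorem to two classes of contexts that need not be simply connected.

**Corollary 12.** *Fix $n$, and fix a context $\Gamma$ such that $|\Gamma|$ is connected with finite fundamental group. Then Theorem 11(1) holds, without a certificate, for the judgements $\Gamma\vdash A$ of level at most $n$.*

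*Proof.* Let $L$ begin with a fixed closed list $L_0$ containing the variables of $\Gamma$. As in Lemma 10, $X(L)$ is obtained from $X(L_0)$ by attaching cones over contractible complexes. Its universal cover $\tilde X$ is obtained from the fixed finite universal cover of $X(L_0)$ by attaching all lifts of these cones.

The map $\tilde X\to K(\Gamma)$ extends over the cone on the $1$-skeleton. On the fixed part this follows from (SA), and on the rest from the proof of Lemma 10. Finally, $a$ extends over the disc exactly when it has a lift to $\tilde X$ that does. We conclude as in Theorem 11. ∎

The contexts of the theory GSeTT of [1] are those whose types mention only variables. They are the finite globular sets.

**Corollary 13.** *Fix $n$. Theorem 11(1) holds, without a certificate, for the CaTT judgements $\Gamma\vdash A$ of dimension at most $n$ in which $\Gamma$ is a GSeTT context and $A$ is written without sharing.*

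*Proof.* For $\dim A\le0$, the problem is that of finding an object or a path in a graph. Assume $\dim A\ge1$.

Let $G$ be the graph whose vertices are the objects, and whose edges from $y$ to $z$ are the connected components of the globular set of cells from $y$ to $z$. Let $T$ be the universal cover of the component of $G$ containing $A$. For a subtree $T'$, let $\Gamma_{T'}$ have the vertices of $T'$ as objects, with a copy of the corresponding component for each edge.

Each edge contributes the suspension of a connected space. Hence $|\Gamma_T|$ is the universal cover of a component of $|\Gamma|$, and $|\Gamma_{T'}|$ is a retract of it. For finite $T'$, consider the objects, the $1$-cells, and a spanning tree of $2$-cells over each edge. They form a contractible subcontext, whose coherences give a certificate for $\Gamma_{T'}$.

Every CaTT term in this component lifts uniquely to $\Gamma_T$ once a lift of its $0$-source is chosen. We prove this by induction on terms. For $\mathrm{coh}_o[\gamma]$, lift the image of the first object, and then the pairs $(y,p)$ of the ps-context in order. Uniqueness ensures that the lift of $p[\gamma]$ has the required source, and its target lifts $y[\gamma]$. A unique deck transformation then adjusts the $0$-source.

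Lift the two endpoints of $A$ from the same object. If the lifts are not parallel, then $\dim A=1$ and $|A|$ is an essential loop. Otherwise they form a type over a subtree $T'$, whose size is linear in that of $A$ because $A$ is unshared. By Proposition 4 and the retraction, this type is inhabited exactly when $A$ is. Apply Theorem 11, and map the result along $\Gamma_{T'}\to\Gamma$. ∎

*Remark.* Some hypothesis on the fundamental group is necessary. A finite group presentation gives a context in which, by Proposition 4, provability of $1$-dimensional types is the word problem. The certificate is also necessary for a uniform bound. Without it, a computable bound on proof sizes over all simply connected contexts would decide whether a finitely presented group is trivial, contradicting the Adian–Rabin theorem.

## 6 The cost of directedness

We return to the comparison of proof sizes raised in [1]. Theorem 11 obtains its bounds in a theory with no definitional equalities. We now show that no such bounds hold in the directed theory.

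**Proposition 14.** *There is a CaTT context $\Gamma$ of dimension $4$, with one object and no $1$-dimensional variable, in which inhabitation of $3$-dimensional types in CaTT is undecidable. No computable function of the size of such an inhabited type bounds the size of its smallest CaTT inhabitant. Each of these inhabited types has a GpdTT inhabitant, and a HoTT proof, of polynomial size.*

*Proof.* Take a finite string rewriting system for which it is undecidable whether one word rewrites to another [15]. Let $\Gamma$ consist of:

- an object $x$ and a cell $a:\mathrm{id}_x\to\mathrm{id}_x$;
- a cell $s:a\to a$ for each letter $s$;
- a cell $[\ell]\to[r]$ for each rule $\ell\to r$.

Here $[w]$ is the composite of the letters of $w$ with a fixed bracketing, and is $\mathrm{id}_a$ if $w$ is empty. If $w$ rewrites to $w'$, then whiskered rules and rebracketing coherences compose to a CaTT term of type $[w]\to[w']$.

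For the converse, let $M$ be the strict $2$-category with three objects $0$, $a$ and $\infty$, defined as follows. The endomorphisms of $a$ are the words, with a unique $2$-cell $w\to w'$ whenever $w$ rewrites to $w'$. There are no other non-identity cells.

Define $+:M\times M\to M$ to have unit $0$, and to be constant at $\infty$ on the remaining components. This makes $M$ a strictly commutative monoid in $2$-categories. Its double delooping is a strict $4$-category with one object and one $1$-cell. Strict $\omega$-categories are models of CaTT (see [2]), and $\Gamma$ has an evident interpretation in this one. A term of type $[w]\to[w']$ therefore implies that $w$ rewrites to $w'$.

This proves undecidability. Type checking is decidable, and there are finitely many terms of each size up to renaming, so a computable bound would decide inhabitation. The last assertion follows from Theorem 11. ∎

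## Appendix A: Proofs of Section 3

### A.1 Proof of Lemma 2

Call a context *acyclic* if it is a retract of a contractible one. Every type of an acyclic context is inhabited: map it to the contractible context, inhabit it there, and retract. Consequently, a map into an acyclic context extends along every extension of its domain.

**Lemma 15.** *Let $\Theta\subset\Theta'$ be an extension and $\Theta\to\Xi$ a map, where all three contexts are acyclic. Then $\Xi\cup_\Theta\Theta'$ is acyclic.*

*Proof.* Call an extension by pairs $(y,p:t\to y)$ an *expansion*. Expansions are stable under pushout. If a context is a retract of a contractible $\Delta$, then each of its expansions is a retract of its pushout to $\Delta$. That pushout is contractible. So expansions of acyclic contexts are acyclic.

Add the new variables $y$ of $\Theta'$ to $\Theta$ in order. Follow each by a variable $p:t\to y$, where $t$ inhabits the type of $y$ in the acyclic context built so far. This gives an expansion $E$ of $\Theta$ which is also an extension of $\Theta'$. Since $\Theta'$ is acyclic, $E$ retracts onto it. Hence $\Xi\cup_\Theta\Theta'$ is a retract of the expansion $\Xi\cup_\Theta E$ of $\Xi$. ∎

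*Proof of Lemma 2(1).* The horn $\Lambda^k_i$ is obtained from its vertex $i$ by filling horns of dimension less than $k$. Indeed, we add the pairs $(\sigma,\sigma\cup\{i\})$ by increasing dimension, where $\sigma$ ranges over the nonempty proper faces of the face opposite $i$.

By induction on $k$ and Lemma 15, the context $\langle\Lambda^k_i\rangle$ is acyclic. There is therefore a retraction $\langle\Delta^k\rangle\to\langle\Lambda^k_i\rangle$, and composing with it fills horns. ∎

*Proof of Lemma 2(2).* Put
$$\Theta_k=\mathbb S^{k-1}\cup_{\langle S^{k-1}\rangle}\langle CS^{k-1}\rangle,\qquad \Theta'_k=\mathbb D^k\cup_{\langle D^k\rangle}\langle CD^k\rangle .$$

The complex $CD^k$ is obtained from $D^k$ by filling horns. To see this, write $b$ for the centre of $D^k$, and $b\sigma$ for the simplices joining it to $S^{k-1}$. First add the new apex and the edge $cb$. Then add the pairs $(c\sigma,cb\sigma)$, by increasing dimension of $\sigma\in S^{k-1}$. By Lemma 15, $\Theta'_k$ is acyclic.

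The context $\Theta_0$ is a point, $\Theta_k\subset\Theta'_k$ is an extension, and $\Theta_{k+1}=\Theta'_k\cup_{\Theta_k}\Theta'_k$. By induction and Lemma 15, every $\Theta_k$ is acyclic.

Fix an inhabitant of the generic type $\mathbb S^d\to\Theta_{d+1}$. The pair $(A,h)$ is a map $\Theta_{d+1}\to\Gamma$, which sends this inhabitant to the required term $t$. The two discs in the last assertion factor through the contractible space $|\Theta_{d+1}|$, and have the same boundary there. They are therefore homotopic relative to it. ∎

### A.2 Proof of Proposition 4

We regard $\varphi_L$ as a map of contexts $\langle X(L)\rangle\to\Gamma$.

**Lemma 16.** *Let $H$ be a functor from contexts to a model category. Suppose that $H$ preserves the initial object and pushouts along extensions, sends extensions to cofibrations, and sends maps between contractible contexts to weak equivalences. If the closed list $L$ contains all variables of $\Gamma$, then $H\varphi_L$ is a weak equivalence.*

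*Proof.* All values of $H$ are cofibrant, so the gluing lemma applies. The maps $\langle D^k\rangle\to\mathbb D^k$ become weak equivalences by hypothesis. By induction and gluing, so do the maps $\langle S^k\rangle\to\mathbb S^k$.

We argue by induction on the largest height occurring in $L$, and then on the length of $L$. An initial segment of $L$ is a closed list in the context formed by its own variables.

Adding a variable attaches $\langle D^k\rangle$ along $\langle S^{k-1}\rangle$ on one side, and $\mathbb D^k$ along $\mathbb S^{k-1}$ on the other. The gluing lemma applies.

Adding $\mathrm{coh}_o[\gamma]$, with $o=(\Delta,A)$, leaves the context unchanged and attaches $CP_o$ along $X(L_o)$. Consider the maps
$$H\langle X(L_o)\rangle\to H\langle CP_o\rangle\to H\Delta .$$
The composite is a weak equivalence by induction on height. The second map is one by contractibility. So the first map is a trivial cofibration, and so is its pushout. We conclude by two-out-of-three. ∎

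Taking $H=|-|$ shows that $\mathrm{ev}\circ\varphi_L$ is a homotopy equivalence. It identifies $a$ with $|A|$, up to the equivalence $|S^d|\to|\mathbb S^d|$.

It remains to prove (2)⇒(3). Fix a countable Kan simplicial set $B$. Let $M(\Gamma)$ be the interpretation of $[\![\Gamma]\!]$ in the simplicial model [12], with the type variable instantiated at $B$. The contravariant functor $M$ sends the empty context to a point, extensions to Kan fibrations, and pushouts along extensions to pullbacks.

Identity types are interpreted by path objects. So for contractible $\Delta$, the projection $M(\Delta)\to B$ is a trivial fibration, and its section $r_\Delta$ is a trivial cofibration. By Lemma 1, the sections $r_\Delta$ commute with all maps of contexts. Hence $M$ sends maps between contractible contexts to weak equivalences. Lemma 16 therefore applies to $M$, with values in the opposite of the category of simplicial sets.

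The semi-simplicial objects $M\langle\Delta^\bullet\rangle$ and $B^{\Delta^\bullet}$ are Reedy fibrant. Each receives a levelwise trivial cofibration from the constant object $B$. Lifting gives a levelwise weak equivalence $M\langle\Delta^\bullet\rangle\to B^{\Delta^\bullet}$. By the dual gluing lemma, it induces weak equivalences $M\langle Y\rangle\to B^{Y}$, natural in the finite complex $Y$. Here $B^Y$ is the mapping space out of the simplicial set generated by $Y$.

Put $X=X(L)$. Adding a variable $y:A$ to the list gives the complex $X\cup_aD^{d+1}$. We obtain a commutative square whose horizontal maps are weak equivalences:
$$\begin{array}{ccc}
M(\Gamma,y:A)&\longrightarrow&B^{X\cup_aD^{d+1}}\\
\downarrow&&\downarrow\\
M(\Gamma)&\longrightarrow&B^{X}.
\end{array}$$

A HoTT proof gives a section of the left map. The right map is then surjective on components. Choose for $B$ a countable fibrant replacement of $X$. The weak equivalence $X\to B$ extends, up to homotopy, over $X\cup_aD^{d+1}$. Hence $a$ extends continuously over the disc. ∎
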